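# LOCAL RATES OF LIMITED MEMORY SECANT METHODS AND THEIR DEPENDENCE ON THE MEMORY

Claude

*Autonomous unpublished manuscript*

**ABSTRACT**

We bound from above and below the asymptotic convergence factor of quasi-Newton methods that rebuild their matrix at each iteration from a basic matrix and the last $m$ correction pairs. For nonlinear equations with a nonsingular Jacobian at the root, suppose that the relative errors of the basic matrices map the unit ball into an ellipsoid with semi-axes $1/3\ge\sigma_1\ge\sigma_2\ge\cdots$. In the limit of small regularization, the worst-case factor of the multiple secant Broyden method is $(\sigma_1\cdots\sigma_{m+1})^{1/(m+1)}$, up to absolute constants. No compact formula of the same form does better by more than a constant, and a similar upper bound holds for windowed Anderson acceleration. For $m$ consecutive Broyden updates the worst-case factor lies between constant multiples of $\sigma_2\sqrt{r_m/m}$ and $\sigma_1\sqrt{r_m/m}$, where $r_m$ is an explicit effective rank. For limited memory BFGS with a Wolfe line search, a positive definite Hessian at the solution, and uniformly bounded and positive definite basic matrices, the worst-case factor is $\exp(-\Theta(m/n))$ once $m$ exceeds a constant multiple of the dimension $n\ge2$. The lower bounds allow the basic matrix to change between iterations.

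*Key words:* Limited memory method, rate of convergence, Broyden's method, multiple secant update, Anderson acceleration, BFGS method.

*Abbreviated title:* Local rates of limited memory methods.

## 1. Introduction.

Limited memory methods are expected to converge linearly, and the reason to store more correction pairs is to make this linear rate faster. The usual theory does not show this effect. Its estimates are independent of the number $m$ of pairs, or grow worse with it (Liu and Nocedal (1989), Toth and Kelley (2015)). The arguments used with full memory add up the decreases of a potential function, and discarding a pair can raise that function again.

The question takes a concrete form in Byrd, Nocedal and Schnabel (1994). Let $F:\mathbf R^n\to\mathbf R^n$ be continuously differentiable near a root $x_*$, with $J=F'(x_*)$ nonsingular, and consider

$$x_{k+1}=x_k-A_k^{-1}F(x_k),\qquad s_k=x_{k+1}-x_k,\qquad y_k=F(x_{k+1})-F(x_k). \tag{1.1}$$

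Let the columns of $S_k$ and $Y_k$ be the last $\min\{k,m\}$ vectors $s_j$ and $y_j$, oldest first. Given a basic matrix $A_k^{(0)}$, put

$$A_k=A_k^{(0)}+(Y_k-A_k^{(0)}S_k)X_k. \tag{1.2}$$

Those authors showed that consecutive Broyden updates with the stored pairs give the *sequential* formula

$$X_k=R_k^{-1}S_k^T, \tag{1.3}$$

where $R_k$ is the upper triangle of $S_k^TS_k$, diagonal included. They compared it with the case $\tau=0$ of the *multiple secant* formula

$$X_k=(S_k^TS_k+\tau^2D_k)^{-1}S_k^T, \tag{1.4}$$

where $D_k$ is the diagonal of $S_k^TS_k$. The first tolerates dependent steps and the second satisfies all the secant equations, and they left open which is preferable. With $\tau>0$, a regularization like that of Johnson (1988), formula (1.4) also tolerates dependent steps.

In this paper we estimate the *convergence factor* $\limsup\|x_k-x_*\|^{1/k}$ of these methods. We measure the quality of the basic matrices by writing

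$$K_k\equiv J^{-1}A_k^{(0)}-I=\Sigma Z_k,\qquad \|Z_k\|\le1, \tag{1.5}$$

where $\Sigma\neq0$ is a fixed matrix with singular values $\sigma_1\ge\sigma_2\ge\cdots$, and $\sigma_i=0$ for $i>n$. If the basic matrix is constant, one takes $\Sigma=K_k$. Define

$$N=m+1,\qquad g_m=(\sigma_1\cdots\sigma_N)^{1/N},\qquad r_m=\max\{r\le N:\ \sigma_r\ge\sigma_1\exp(-N/r)\}. \tag{1.6}$$

Suppose that $\sigma_1<1$. After some preliminary inequalities in Section 2, we show in Section 3 that as $\tau\to0$ the worst-case factor of (1.4) lies between

$$\frac{g_m}{1+2\sigma_1}\qquad\text{and}\qquad\frac{g_m}{(1-\sigma_1)^{1/N}}.$$

The lower bound applies to every rule for computing $X_k$ from the stored pairs. In Section 4 we show that the worst-case factor of (1.3) lies between

$$\frac{\sigma_2}{600}\sqrt{\frac{r_m}{N}}\qquad\text{and}\qquad\frac{13\sigma_1}{1-\sigma_1}\sqrt{\frac{r_m}{N}}.$$

These bounds do not involve $n$, and they assume nothing about the independence of the steps. They separate the two formulae widely. If $\sigma_i$ decays like $i^{-p}$, the first factor is of order $m^{-p}$ and the second is of order $(\log m)^{-1/2}$. Section 5 treats the limited memory BFGS method when $m$ is large compared with $n$, and Section 6 discusses earlier work.

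The worst case is taken over all $F$ and all basic matrices satisfying (1.5). We call the basic matrices *eventually constant* if they are the same for all $k\ge m$, and we indicate which lower bounds are attained by such matrices.

**Notation.** Norms are Euclidean, $e_k=x_k-x_*$, and $b_i$ is the $i$-th coordinate vector. We write $u_k=s_k/\|s_k\|$ and $P_k=I-u_ku_k^T$. The ellipsoid $\{\Sigma w:\|w\|\le1\}$ is $\mathcal E$, and $\operatorname{vol}(v_1,\dots,v_r)$ is the square root of the Gram determinant. A *block* is a set of $N$ consecutive indices. An iteration that reaches $x_*$ stops and has factor zero, so in the proofs we assume $e_k\ne0$.

## 2. Inequalities for a Window of Steps.

At any iteration of a block, all earlier steps of that block are still stored. The inequalities of this section use this fact in a way that the remaining, older steps cannot spoil. We begin with a standard bound on volumes.

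**Lemma 2.1** *If $v_1,\dots,v_r$ lie within distance $\epsilon$ of $\mathcal E$, then*

$$\operatorname{vol}(v_1,\dots,v_r)\le\sigma_1\cdots\sigma_r+(\sigma_1+\epsilon)^r-\sigma_1^r.$$

**Proof.** The volume is the norm of $v_1\wedge\cdots\wedge v_r$, and the $r$-th exterior power of $\Sigma$ has norm $\sigma_1\cdots\sigma_r$. Write $v_i=\Sigma w_i+\delta_i$, expand the product, and apply Hadamard's inequality. □

Let $Q_k=I-S_kX_k$. Neither (1.3) nor (1.4) changes $A_k$ or $Q_k$ when a pair is rescaled, so we may replace $S_k$ by the matrix $U_k$ of normalized steps. For (1.4), $Q_k$ is symmetric with eigenvalues in $[\tau^2/(\tau^2+m),1]$, and

$$|v|_k^2\equiv v^TQ_kv=\min_c\left(\|v-U_kc\|^2+\tau^2\|c\|^2\right),\qquad \|Q_kv\|\le|v|_k\le\|v\|. \tag{2.1}$$

**Lemma 2.2** *Let $\{v_j\}$ have nonzero differences $p_j=v_{j+1}-v_j$, and define $|\cdot|_j$ by (2.1) using these differences as the steps. For $k\ge m$ there are vectors $h_{k-m},\dots,h_k\in\mathbf R^m$ with $\|h_j\|^2=\tau^2\sum_{i=j}^{k-1}\|p_i\|^2$ such that*

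$$|v_k|_k\prod_{j=k-m}^{k-1}|p_j|_j\le\operatorname{vol}\big((v_{k-m},h_{k-m}),\dots,(v_k,h_k)\big). \tag{2.2}$$

**Proof.** Number the coordinates of $\mathbf R^m$ from $k-m$ to $k-1$, and put $h_j=-\tau\sum_{i=j}^{k-1}\|p_i\|b_i$. Taking differences, we see that the volume in (2.2) is that of the $m$ vectors $(p_j,\tau\|p_j\|b_j)$ followed by $(v_k,0)$. It is the product of the distances of these vectors from the spans of their predecessors. By (2.1) the last distance is $|v_k|_k$. The distance belonging to $p_j$ is at least $|p_j|_j$, because its predecessors correspond to a subset of the columns of $U_j$. □

For (1.3), Lemma 2.1 of Byrd, Nocedal and Schnabel (1994) gives

$$Q_k=I-S_kR_k^{-1}S_k^T=P_{k-m}\cdots P_{k-1}, \tag{2.3}$$

where factors with negative index are omitted.

**Lemma 2.3** *Let $\{u_k\}$ be any unit vectors and let $Q_k$ be given by (2.3). For every orthogonal projector $T$ and every $\alpha>0$,*

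$$\sum_k\|Q_ku_k\|^2\le\dim\ker T+4\sum_k\|Tu_k\|^2, \tag{2.4}$$

$$\prod_k u_k^T(I+\alpha^{-2}Q_k^TQ_k)^{-1}u_k\ge(1+\alpha^{-2})^{-n}, \tag{2.5}$$

*where $k$ ranges over any block.*

**Proof.** Number the block $1,\dots,N$ and put $\hat Q_k=P_1\cdots P_{k-1}$. Since $Q_k$ is $\hat Q_k$ multiplied on the left by projectors, $Q_k^TQ_k\preceq\hat Q_k^T\hat Q_k$. It is therefore enough to prove both inequalities for $\hat Q_k$.

Let $\phi_k=\hat Q_ku_k$, $\Phi=[\phi_1,\dots,\phi_N]$ and $U=[u_1,\dots,u_N]$. Summing $\hat Q_k\hat Q_k^T-\hat Q_{k+1}\hat Q_{k+1}^T=\phi_k\phi_k^T$ gives $\Phi\Phi^T\preceq I$. From $\hat Q_k=I-\sum_{i<k}\phi_iu_i^T$ we obtain $U=\Phi R$, where $R$ is the upper triangle of $U^TU$. Since $R+R^T=I+U^TU\succeq I$, we have $\|R^{-1}\|\le2$. Hence

$$\|\Phi\|_F^2=\|(I-T)\Phi\|_F^2+\|TUR^{-1}\|_F^2\le\dim\ker T+4\|TU\|_F^2,$$

which proves (2.4).

Next let $M_k=I+\alpha^{-2}\hat Q_k^T\hat Q_k$, so that $M_{k+1}=P_kM_kP_k+u_ku_k^T$. Cramer's rule in an orthonormal basis containing $u_k$ gives $\det M_{k+1}=(u_k^TM_k^{-1}u_k)\det M_k$. Now (2.5) follows from $\det M_1=(1+\alpha^{-2})^n$ and $\det M_{N+1}\ge1$. □

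We now relate $Q_k$ to the errors. For the multiple secant formula we do not need $\sigma_1<1$. It is enough that, for some $\nu\in(0,1]$,

$$v^T(I+K_k)v\ge\nu\|v\|^2\qquad\text{for all }v\text{ and }k. \tag{2.6}$$

If $\sigma_1<1$ this holds with $\nu=1-\sigma_1$. Let $w=(I+K_kQ_k)v$ and $z=Q_kv$, with $Q_k$ from (1.4). Then

$$|v|_k|w|_k\ge z^Tw=|v|_k^2+z^TK_kz\ge|v|_k^2-(1-\nu)\|z\|^2\ge\nu|v|_k^2,$$

and therefore

$$\nu|v|_k\le|(I+K_kQ_k)v|_k. \tag{2.7}$$

**Lemma 2.4** *Suppose that (1.3) is used and $\sigma_1<1$, or that (1.4) is used with $\tau>0$ and (2.6) holds. For every $\epsilon>0$ there is a ball about $x_*$ with the following property. If $x_k$ and the endpoints of the stored steps lie in the ball, then $A_k$ is nonsingular and*

$$e_{k+1}=-K_kQ_ks_k+\delta_k,\qquad\|\delta_k\|\le\epsilon\|s_k\|. \tag{2.8}$$

**Proof.** By (1.2),

$$J^{-1}A_k=I+K_kQ_k+J^{-1}(Y_k-JS_k)X_k.$$

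Let $\omega$ bound $\|F'(x)-J\|$ on the ball, and normalize the steps. The columns of $Y_k-JS_k$ then have norm at most $\omega$. Also $\|X_k\|\le2\sqrt m$ for (1.3), and $\|X_k\|\le1/(2\tau)$ for (1.4). Thus the last term is $O(\omega)$.

The inverse of $I+K_kQ_k$ has norm at most $1/(1-\sigma_1)$ in the first case. In the second case it has norm at most $1+\sigma_1/\nu$, by (2.7). So $A_k$ is nonsingular for small $\omega$, and (1.1) reads

$$(I+K_kQ_k+O(\omega))s_k=-(I+O(\omega))e_k.$$

This gives $\|e_k\|=O(\|s_k\|)$, and then (2.8). □

Our lower bounds use the converse.

**Lemma 2.5** *Let $F(x)=x$, and let $X_k$ be any function of the stored pairs. Let $\{e_k\}$ be a sequence with steps $s_k=e_{k+1}-e_k$ such that $e_{k+1}=-\Sigma w_k$ and $0<\|w_k\|\le\|Q_ks_k\|$. Then there are basic matrices satisfying (1.5) for which $A_ks_k=-F(e_k)$ for all $k\ge0$. They may be taken eventually constant if $w_k=ZQ_ks_k$ for all $k\ge m$, with one matrix $Z$ of norm at most one.*

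**Proof.** We have $A_k=I+\Sigma Z_kQ_k$, so it suffices that $Z_kQ_ks_k=w_k$. A matrix $Z_k$ of rank one and norm at most one achieves this. □

For (1.3) and (1.4) we have $\|Q_k\|\le1$. If $\sigma_1<1$, the matrices $A_k$ in Lemma 2.5 are then nonsingular, and $\{e_k\}$ is the sequence of iterates. In the examples we take $\Sigma=\operatorname{diag}[\sigma_1,\dots,\sigma_n]$.

## 3. The Multiple Secant Method.

### 3.1. The upper bound.

**Theorem 3.1** *Assume (1.5) and (2.6), and use (1.4) with $0<\tau\le1$. Every sequence of iterates that converges to $x_*$ has factor at most*

$$\left(\frac{\sigma_1\cdots\sigma_N}{\nu}+C\tau\right)^{1/N}, \tag{3.1}$$

*where $C$ depends only on $m$, $\nu$ and $\sigma_1$. If $\sigma_1\le1/3$, the factor is also at most*

$$3\left(\prod_{i=1}^N\max\{\sigma_i,\tau\sigma_1\}\right)^{1/N}. \tag{3.2}$$

*If one of the applicable bounds is less than one, the iteration is well defined and converges from every $x_0$ close enough to $x_*$. If $F$ is affine, then $\tau=0$ is allowed, and the iteration is well defined and satisfies (3.1) from every $x_0$.*

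**Proof.** Suppose that the iterates under consideration lie in the ball of Lemma 2.4. The constants in $O(\epsilon)$ may depend on $m,\tau,\nu,\sigma_1$. Put $\zeta_k=|s_k|_k$ and $q=\sigma_1/\nu$. The lower bound on the eigenvalues of $Q_k$ gives $\|\delta_k\|=O(\epsilon)\zeta_k$. By (2.1) and (2.8),

$$e_{k+1}/\zeta_k\ \text{ lies within }O(\epsilon)\text{ of }\mathcal E. \tag{3.3}$$

Since $(I+K_kQ_k)s_k=-e_k+\delta_k$, inequality (2.7) gives

$$(\nu-O(\epsilon))\zeta_k\le|e_k|_k\le\|e_k\|. \tag{3.4}$$

Hence $\|e_{k+1}\|\le(q+O(\epsilon))\|e_k\|$. With $B=(1+q)\big(\sum_{i=0}^{m-1}q^{2i}\big)^{1/2}$, it follows that for $k\ge N$ and $k-m\le j\le k$,

$$\Big(\sum_{i=j}^{k-1}\|s_i\|^2\Big)^{1/2}\le(B+O(\epsilon))\|e_j\|\le(B\sigma_1+O(\epsilon))\zeta_{j-1}.$$

Apply Lemma 2.2 to $v_j=e_j$. Each vector $(e_j,h_j)/\zeta_{j-1}$ lies within $O(\epsilon)$ of

$$\mathcal E'=\mathcal E\times\{h:\|h\|\le\tau B\sigma_1\}.$$

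Let $V$ be the largest volume of $N$ vectors of $\mathcal E'$. By (2.2) and (3.4),

$$(\nu-O(\epsilon))\,\zeta_{k-m}\cdots\zeta_k\le(V+O(\epsilon))\,\zeta_{k-m-1}\cdots\zeta_{k-1}.$$

Cancelling the $m$ common factors, we obtain

$$\zeta_k\le(V/\nu+O(\epsilon))\,\zeta_{k-N}. \tag{3.5}$$

Along a convergent sequence $\epsilon$ can be taken arbitrarily small. So by (3.3) the factor is at most $(V/\nu)^{1/N}$.

If $V<\nu$, fix $\epsilon$ so that (3.5) is a contraction. By (3.3) and (3.4), $\zeta_0,\dots,\zeta_m$ are $O(\|e_0\|)$. Induction using (3.3) and (3.5) then shows that for small $\|e_0\|$ the iterates stay in the ball and converge.

It remains to estimate $V$. The set $\mathcal E'$ lies within $\tau B\sigma_1$ of $\mathcal E\times\{0\}$, so Lemma 2.1 gives (3.1). It is also contained in an ellipsoid whose semi-axes are the numbers $\sqrt2\sigma_i$ together with $m$ copies of $\sqrt2\tau B\sigma_1$. Therefore

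$$V\le2^{N/2}\prod_{i=1}^N\max\{\sigma_i,\tau B\sigma_1\}.$$

If $\sigma_1\le1/3$ we may take $\nu=2/3$. Then $B\le\sqrt3$ and $\nu^{-1/N}\le\sqrt{3/2}$, which gives (3.2).

Finally let $F$ be affine and $\tau=0$. Then $A_k$ is nonsingular by (2.7), and (2.8) holds with $\delta_k=0$. If $\zeta_k=0$, then $e_{k+1}=0$. Otherwise $s_k$ is independent of the stored steps, so $S_{k+1}$ has full column rank. The proof above applies with $\epsilon=0$. □

The theorem does not require the iteration with the basic matrix alone to converge. If the $\sigma_i$ tend to zero and (2.6) holds, a memory that does not depend on $n$ gives any prescribed positive factor, for small enough $\tau$. When $\sigma_1\le1/3$, the bound (3.2) shows that $\tau\le\sigma_N/\sigma_1$ is already small enough to give a factor of order $g_m$.

### 3.2. The inverse form.

The same argument applies to the iteration $x_{k+1}=x_k-H_kF(x_k)$ with

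$$H_k=H^{(0)}+(S_k-H^{(0)}Y_k)(Y_k^TY_k+\tau^2D_k)^{-1}Y_k^T, \tag{3.6}$$

where $D_k$ is now the diagonal of $Y_k^TY_k$. For $F(x)=x-G(x)$, $H^{(0)}=I$ and $\tau=0$, this is the method of Anderson (1965) with a moving window of length $m$; see Fang and Saad (2009). In that case the matrix $E$ below is $G'(x_*)$.

**Theorem 3.2** *Let $\sigma_i$ be the singular values of $E=I-JH^{(0)}$, and assume that $v^T(I-E)v\ge\nu\|v\|^2$ for all $v$, where $0<\nu\le1$. For $0<\tau\le1$, every sequence generated by (3.6) that converges to $x_*$ has factor at most*

$$\left(\frac{\sigma_1\cdots\sigma_N}{\nu^m}+C\tau\right)^{1/N},$$

*where $C$ depends only on $m$, $\nu$ and $\sigma_1$. If this number is less than one, the method is locally convergent. For affine $F$ the bound also holds with $\tau=0$, from every $x_0$.*

**Proof.** Write $F_k=F(x_k)$, take $\Sigma=E$, and form $Q_k$ and $|\cdot|_k$ from the vectors $y_j$. As in Lemma 2.4, $JH_k=I-EQ_k+O(\omega)$. Near $x_*$ we therefore have

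$$F_{k+1}=EQ_kF_k+\delta_k,\qquad\|\delta_k\|\le\epsilon\|F_k\|.$$

Put $\zeta_k=|F_k|_k$. Then $F_{k+1}/\zeta_k$ lies within $O(\epsilon)$ of $\mathcal E$, and $\|F_{k+1}\|\le(\sigma_1+\epsilon)\|F_k\|$. Since $y_k=-(I-EQ_k)F_k+\delta_k$, inequality (2.7) with $K_k=-E$ gives $|y_k|_k\ge(\nu-O(\epsilon))\zeta_k$. In particular the next matrix is defined.

Apply Lemma 2.2 to $v_j=F_j$, and define $B$ and $V$ as before with $q=\sigma_1$. We obtain

$$(\nu-O(\epsilon))^m\,\zeta_{k-m}\cdots\zeta_k\le(V+O(\epsilon))\,\zeta_{k-m-1}\cdots\zeta_{k-1}.$$

Since $\|F_k\|$ and $\|e_k\|$ are comparable near $x_*$, the rest of the proof of Theorem 3.1 is unchanged. □

### 3.3. Optimality.

**Theorem 3.3** *Let $0<\sigma_N\le\sigma_1<1$, and let $X_k$ in (1.2) be any function of the stored pairs. There are an affine $F$, basic matrices satisfying (1.5), and a starting point for which the iteration either meets a singular $A_k$ or converges with factor exactly $g_m/(1+2\sigma_1)$. For (1.4) no $A_k$ is singular, and if $\tau$ is zero or small enough the basic matrices can be taken eventually constant.*

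**Proof.** Work in the first $N$ coordinates, and read the index of $b_k$ modulo $N$. Let $\Pi b_k=b_{k+1}$, and put

$$c=\frac1{1+2\sigma_1},\qquad t=c\sigma_1<\frac13,\qquad M=c\Sigma\Pi .$$

Then $c=1-2t$, $\|M\|=t$, and $M^N=\lambda I$ with $\lambda=(cg_m)^N\le t^2$. For all integers $k$ define $e_k=M^kb_0=\beta_kb_k$. This sequence has factor $cg_m$.

Let $a_k=\sum_{i=0}^m(M^T)^ib_k$. The terms of this sum are orthogonal, so $\|a_k\|^2\le1/(1-t^2)$. We also have

$$(I-M^T)a_k=(1-\lambda)b_k,\qquad a_k^Te_j=\beta_k\quad(k-m\le j\le k),\qquad a_k^Te_{k+1}=\lambda\beta_k.$$

Thus $a_k$ is normal to the $m$ independent steps $s_{k-m},\dots,s_{k-1}$. The component of $s_k$ orthogonal to these steps is

$$z_k=-(1-\lambda)\beta_k\,a_k/\|a_k\|^2.$$

Let $\Lambda$ be the diagonal matrix with $\Lambda b_k=\|a_k\|^2b_k$, and put $Z=c(1-\lambda)^{-2}\Pi\Lambda(I-M^T)$. Then $e_{k+1}=-\Sigma Zz_k$, and

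$$\|Z\|\le\frac{1-2t}{(1-t)(1-t^2)^2}<1.$$

Whatever $X_k$ is, $Q_ks_k$ differs from $s_k$ by a combination of stored steps. Hence $\|Q_ks_k\|\ge\|z_k\|$, and Lemma 2.5 applies with $w_k=Zz_k$.

For (1.4) with $\tau=0$ we have $Q_ks_k=z_k$ when $k\ge m$, so the one matrix $Z$ serves for all these $k$. For $k\ge m$ the vectors $Q_ks_k/\beta_k$ have period $N$, depend continuously on $\tau$, and form a basis at $\tau=0$. Since $\|Z\|<1$, a small change in $Z$ handles small $\tau>0$. □

## 4. The Sequential Broyden Method.

With formula (1.3), a step in the span of the stored steps need not be annihilated by $Q_k$, and the preceding argument fails. We use a trade-off instead. If the errors in a block lie close to a subspace of low dimension, then $\|Q_ku_k\|$ is small on average. If they do not, many of them must have been shortened by $\Sigma$.

**Theorem 4.1** *Assume (1.5) with $\sigma_1<1$, and use (1.3). Every sequence of iterates that converges to $x_*$ has factor at most*

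$$\frac{13\,\sigma_1}{1-\sigma_1}\sqrt{\frac{r_m}{N}}. \tag{4.1}$$

*If this number is less than one, the iteration is well defined and converges from every $x_0$ close enough to $x_*$.*

**Proof.** Take a block, numbered $1,\dots,N$, on which (2.8) holds with $\sigma_1+\epsilon<1$. Put

$$a_j=\|Q_ju_j\|,\qquad \xi_j=\|e_{j+1}\|/\|s_j\|\le\sigma_1a_j+\epsilon.$$

Then $\|e_{j+1}\|/\|e_j\|\le\xi_j/(1-\sigma_1-\epsilon)$. Both assertions follow, as in Theorem 3.1, once we prove

$$\prod_{j=1}^N\xi_j\le\left(\frac{146\,r_m}{N}\right)^{N/2}\sigma_1^N+O(\sqrt\epsilon). \tag{4.2}$$

This is clear if some $a_j\le\sqrt\epsilon$. Otherwise the vectors $v_j=e_{j+1}/(a_j\|s_j\|)$ lie within $\sqrt\epsilon$ of $\mathcal E$, and $\xi_j=a_j\|v_j\|$.

Let $\hat e_j=e_j/\|e_j\|$, and let $w_i$ be the eigenvalues of $\sum_{j=1}^N\hat e_{j+1}\hat e_{j+1}^T$. Define

$$D=\sum_i\min\{1,w_i\}\in[1,N],\qquad r=\lfloor D\rfloor.$$

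We first bound the $a_j$. Let $T$ project onto the orthogonal complement of $\hat e_1$ and of the eigenvectors with $w_i>1$. Then $\sum_{j=1}^{N+1}\|T\hat e_j\|^2\le\sum_{w_i\le1}w_i$. Since $\xi_j<1$, we have $\|Tu_j\|\le\|T\hat e_{j+1}\|+2\|T\hat e_j\|$. By (2.4),

$$\sum_ja_j^2\le1+\#\{i:w_i>1\}+36\sum_{w_i\le1}w_i\le1+36D\le73r.$$

The inequality of arithmetic and geometric means gives

$$\prod_ja_j\le(73r/N)^{N/2}. \tag{4.3}$$

Next we bound the $\|v_j\|$. Let $\pi_l$ be the $l$-th elementary symmetric function of the numbers $\min\{1,w_i\}$. These numbers lie in $[0,1]$ and add up to $D$, so $l\pi_l\ge(D-l+1)\pi_{l-1}$. Hence $\pi_r\ge1$. The $r$-th elementary symmetric function of the $w_i$ is at least $\pi_r$, and by the Cauchy–Binet formula it is the sum of the squared volumes of all $r$-element subsets of $\hat e_2,\dots,\hat e_{N+1}$. One such subset therefore has volume at least $2^{-N/2}$. Apply Lemma 2.1 to the corresponding $v_j$, and bound each of the other norms by $\sigma_1+\sqrt\epsilon$. This gives

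$$\prod_j\|v_j\|\le2^{N/2}\sigma_1^{N-r}\,\sigma_1\cdots\sigma_r+O(\sqrt\epsilon). \tag{4.4}$$

If $r\le r_m$, then (4.3) and (4.4) imply (4.2). If $r>r_m$, put $\theta=(r-r_m)/(r_m+1)$. By (1.6), $\sigma_1\cdots\sigma_r\le\sigma_1^r\exp(-N\theta)$. Since $r/r_m\le1+2\theta\le\exp(2\theta)$, we again obtain (4.2). □

For a fixed sequence $\sigma_i\to0$ we have $r_m/N\to0$. So the factor of the sequential method also tends to zero as $m$ grows, uniformly in $n$. The next theorem shows that it does so slowly.

**Theorem 4.2** *Let $0<\sigma_2\le\sigma_1<1$, let $F(x)=x$, and use (1.3).*

*(a) If $2\le r\le N$ and $\sigma_r>0$, there are eventually constant basic matrices satisfying (1.5), and a starting point, for which the iterates converge with factor at least $\frac19\sigma_r\sqrt{r/N}$.*

*(b) There are basic matrices satisfying (1.5), and a starting point, for which the iterates converge with factor at least $\frac1{600}\sigma_2\sqrt{r_m/N}$.*

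**Proof.** We define the sequences for all integers $k$ and compute $Q_k$ with $m$ factors. The shorter products used when $0\le k<m$ only increase $\|Q_ks_k\|$, so Lemma 2.5 still applies.

(a) Let $q=\lfloor r/2\rfloor$ and $h=\lfloor m/q\rfloor\ge1$, and let $\varphi$ be the acute angle with $\sin^2\varphi=1/(h+1)$. Identify the first $2q$ coordinates with $\mathbf C^q$, and define the orthogonal map

$$W(z_1,\dots,z_q)=(\exp(\mathrm i\varphi)z_q,z_1,\dots,z_{q-1}).$$

Put $s_k=\rho^kW^kb_1$ and $e_k=-(I-\rho W)^{-1}s_k$.

The stored steps $s_{k-q},\dots,s_{k-hq}$ lie in the same coordinate plane as $s_k$, at successive angles $\varphi$. The other stored steps are orthogonal to that plane. Hence $Q_ks_k=a\Omega s_k$, where $\Omega$ is multiplication by a fixed complex number of modulus one and

$$a^2=\sin^2\varphi\,\cos^{2(h-1)}\varphi\ge\frac1{3(h+1)}\ge\frac r{18N}.$$

Thus $e_{k+1}=-KQ_ks_k$ with $K=a^{-1}\rho W(I-\rho W)^{-1}\Omega^T$. For $\rho=a\sigma_r/2$ we have $\|K\|\le\sigma_r$. Since $K$ acts on the first $2q\le r$ coordinates, it satisfies (1.5). The factor is $\rho\ge\frac19\sigma_r\sqrt{r/N}$.

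(b) If $r_m\le3$, use (a) with $r=2$. Otherwise put

$$\ell=r_m-2,\qquad L=\lceil N/\ell\rceil\ge2,\qquad\Delta=\frac1{10\sqrt L}.$$

Let $f_j$ run cyclically through $b_3,\dots,b_{r_m}$, and define

$$p_k=\begin{cases}b_1+b_2+f_j&\text{if }k=jL\\ b_1+(-1)^k\Delta b_2&\text{otherwise,}\end{cases}\qquad t_k=\begin{cases}\sigma_{r_m}\Delta/10&\text{if }L\text{ divides }k+1\\ \sigma_2\Delta/10&\text{otherwise.}\end{cases}$$

Let $e_k=\beta_kp_k$, where $\beta_0=1$ and $\beta_{k+1}=t_k\beta_k$. Then $s_k=-\beta_kv_k$ with $v_k=p_k-t_kp_{k+1}$. Also $e_{k+1}=-\Sigma w_k$ with $\|w_k\|\le\beta_k\Delta/5$. So it suffices to prove

$$\|Q_kv_k\|\ge\Delta/5. \tag{4.5}$$

Write $k=k_0+i$ with $k_0=jL$ and $0\le i<L$. We estimate the component of $Q_kv_k$ along $f_j$. Adding older projectors only shortens the vector, so we may assume that the product reaches back to $P_{k_0-1}$. Because $\ell L\ge N$ and $\ell\ge2$, the only steps involved that have a component along $f_j$ are $v_{k_0-1}$ and $v_{k_0}$. Moreover $|f_j^Tu_{k_0-1}|\le0.01$, so $P_{k_0-1}$ changes the $f_j$ component of any vector by at most $0.01$ times its length. For $i=0$, (4.5) now follows from $f_j^Tv_{k_0}=1$ and $\|v_{k_0}\|^2\le3$.

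For $i\ge1$ let $z=P_{k_0+1}\cdots P_{k-1}v_k$, which lies in the span of $b_1,b_2,f_{j+1}$. We claim that one of its first two coordinates has absolute value at least $\Delta$, and that each other coordinate is at most $0.08$ times as large.

If $i=1$, then $z=v_k$ and the first coordinate has this property. If $i\ge2$, the vectors $v_{k_0+1},\dots,v_{k-1}$ lie in the plane of $b_1,b_2$. They make alternating angles $\pm\varphi$ with $b_1$, where $\Delta\le\tan\varphi\le1.02\Delta$. The planar part of $v_k$ has first coordinate at least $0.99$. Its second coordinate has absolute value at least $0.9\Delta$, and sign opposite to that of $v_{k-1}$. So the planar part of $z$ is normal to $v_{k_0+1}$ and has length at least

$$(0.99\sin\varphi+0.9\Delta\cos\varphi)(\cos2\varphi)^{L}\ge1.7\Delta.$$

The remaining coordinate of $z$ is at most $\Delta/10$ in absolute value. This proves the claim.

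The first two coordinates of $v_{k_0}$ are within $0.01$ of one, so the claim gives $|v_{k_0}^Tz|\ge0.8\|z\|$. Therefore

$$|f_j^TQ_kv_k|\ge(0.8/3-0.01)\|z\|\ge\Delta/5,$$

which proves (4.5).

The factor of the sequence is $(\sigma_2\Delta/10)(\sigma_{r_m}/\sigma_2)^{1/L}$. We have $N/r_m\le L\le4N/r_m$. By (1.6) the last term is at least $1/3$, and the result follows. □

## 5. The Limited Memory BFGS Method.

Let $f$ be twice continuously differentiable near a minimizer $x_*$ at which the Hessian is positive definite. The limited memory BFGS method sets

$$x_{k+1}=x_k+\lambda_kd_k,\qquad d_k=-H_k\nabla f(x_k).$$

Here $H_k$ is obtained from a symmetric basic matrix $H_k^{(0)}$ by applying

$$H\mapsto\Big(I-\frac{s_jy_j^T}{y_j^Ts_j}\Big)H\Big(I-\frac{y_js_j^T}{y_j^Ts_j}\Big)+\frac{s_js_j^T}{y_j^Ts_j} \tag{5.1}$$

for the last $m$ pairs in turn, with $y_j=\nabla f(x_{j+1})-\nabla f(x_j)$. We make two assumptions.

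1. For some $\kappa>1$ and all large $k$, the eigenvalues of $H_k^{(0)}\nabla^2f(x_*)$ lie in $[1/\kappa,\kappa]$.
2. The steplength is positive and does not increase $f$. It equals one whenever that value satisfies the strong Wolfe conditions with given constants $0<c_1<1/2$ and $c_1<c_2<1$.

Along a sequence converging to $x_*$, the usual choice $H_k^{(0)}=(y_{k-1}^Ts_{k-1}/y_{k-1}^Ty_{k-1})I$ satisfies the first assumption with any $\kappa$ greater than the condition number of $\nabla^2f(x_*)$.

The product (2.3) now appears on both sides of the error in the basic matrix. The extra factor steers the iteration towards directions that the stored steps have missed, and this makes the dependence on $m$ exponential.

**Theorem 5.1** *There is a constant $C$, depending only on $\kappa,c_1,c_2$, such that if $m\ge Cn$, then under Assumptions 1 and 2 every sequence of iterates that converges to $x_*$ has factor at most $\exp(-m/(1024n))$.*

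**Proof.** Change variables so that $\nabla^2f(x_*)=I$. Then $\nabla f(x_k)=e_k+o(\|e_k\|)$ and $y_k=s_k+o(\|s_k\|)$. When $y_j=s_j$, the update (5.1) replaces $H-I$ by $P_j(H-I)P_j$. Hence, with $Q_k$ from (2.3) and $E_k=H_k^{(0)}-I$,

$$H_k=\bar H_k+o(1),\qquad\bar H_k=I+Q_k^TE_kQ_k.$$

The eigenvalues of $\bar H_k$ lie in $[1/\kappa,\kappa]$, and $\|E_k\|\le\kappa$. The error after a unit step, $t_k=e_k+d_k$, satisfies

$$t_k=-Q_k^TE_kQ_ke_k+o(\|e_k\|)=\bar H_k^{-1}Q_k^TE_kQ_kd_k+o(\|d_k\|). \tag{5.2}$$

Up to terms $o(\|d_k\|^2)$, a unit step changes $f$ by $t_k^Td_k-\frac12\|d_k\|^2$, and the slopes at its two ends are $t_k^Td_k-\|d_k\|^2$ and $t_k^Td_k$. So there is an $\eta\in(0,1/2]$, depending only on $c_1,c_2$, such that for large $k$ the inequality $\|t_k\|\le\eta\|d_k\|$ implies $\lambda_k=1$.

Define $\alpha>0$ by $\log(1+\alpha^{-2})=N/(128n)$, and put

$$q_k=u_k^T(I+\alpha^{-2}Q_k^TQ_k)^{-1}u_k\le1.$$

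Call $k$ *good* if $\kappa^2\|Q_ku_k\|\le\eta/2$ and $q_k\ge15/16$. By (2.4) with $T=0$, the first condition fails at most $4\kappa^4n/\eta^2$ times in a block, and this is at most $N/8$ if $C$ is large. By (2.5), the second fails at most $16n\log(1+\alpha^{-2})=N/8$ times. Thus the indices $k$ for which both $k$ and $k+1$ are good have lower density at least $1/2$.

By (5.2), a large good index has $\|t_k\|\le\eta\|d_k\|$, and so $e_{k+1}=t_k$. We also have

$$1-q_k=\min_w\left(\|u_k-w\|^2+\alpha^{-2}\|Q_kw\|^2\right).$$

Using the minimizing $w$ in $u_k^TQ_k^Tv=(u_k-w)^TQ_k^Tv+(Q_kw)^Tv$, we obtain, for good $k$ and all $v$,

$$|u_k^TQ_k^Tv|\le\tfrac14\left(\|Q_k^Tv\|+\alpha\|v\|\right). \tag{5.3}$$

Now let $k$ and $k+1$ be large and good. By (5.2), $e_{k+1}=Q_k^Tv+o(\|e_k\|)$ with $\|v\|\le\kappa\|e_k\|$. Since $P_kQ_k^T=Q_{k+1}^TP_{k-m}$,

$$Q_k^Tv=Q_{k+1}^T(P_{k-m}v)+(u_k^TQ_k^Tv)u_k,$$

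and the first term on the right is no longer than $Q_k^Tv$. Applying (5.3) at $k+1$ and at $k$ gives

$$|u_{k+1}^Te_{k+1}|\le\tfrac12\left(\|e_{k+1}\|+\alpha\kappa\|e_k\|\right)+o(\|e_k\|).$$

On the other hand, $\|e_{k+1}+d_{k+1}\|\le\frac12\|d_{k+1}\|$ implies $|u_{k+1}^Te_{k+1}|\ge\frac34\|e_{k+1}\|$. Therefore $\|e_{k+1}\|\le3\alpha\kappa\|e_k\|$.

At all other indices, $f(x_{k+1})\le f(x_k)$ gives $\|e_{k+1}\|\le(1+o(1))\|e_k\|$. If $C$ is large, then $3\alpha\kappa\le\exp(-N/(512n))$. The factor is at most the square root of this number. □

**Theorem 5.2** *There is a constant $c>0$, depending only on $\kappa,c_1,c_2$, with the following property. For all $n\ge2$ and $m\ge1$ there is a run of the method on $f(x)=\frac12\|x\|^2$ that satisfies Assumptions 1 and 2 and converges with factor $c\exp(-18m/n)$. For $n<8$ its basic matrices are eventually constant.*

**Proof.** Let $B=29\exp(9m/n)$. For every $\rho>0$ below an absolute constant, we shall construct a sequence with $\|e_{k+1}\|=\rho\|e_k\|$ for all integers $k$, such that

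(i) $e_{k+1}^Ts_{k-1}=0$ and $\|P_{k-1}e_k\|\ge\frac12\|e_k\|$;

(ii) every $z$ orthogonal to $s_{k-1}$ equals $Q_k^Tv$ for some $v$ with $\|v\|\le B\|z\|$.

Property (ii) passes to the shorter products used when $0\le k<m$. Applied to $z=P_{k-1}e_k$, it gives $\|z\|^2=(Q_ke_k)^Tv$, and so $\|Q_ke_k\|\ge\|e_k\|/(2B)$. Applied to $e_{k+1}$, it gives $e_{k+1}=Q_k^Tv_k$ with $\|v_k\|\le B\rho\|e_k\|$. A multiple of a reflection provides a symmetric $E_k$ with $E_kQ_ke_k=-v_k$ and $\|E_k\|\le2B^2\rho$. With $H_k^{(0)}=I+E_k$ we then have $e_{k+1}=e_k-H_ke_k$. For $\rho=c\exp(-18m/n)$ and small $c$, both assumptions hold.

Suppose first that $n<8$. Identify a coordinate plane with $\mathbf C$, and let $e_k=\omega^k$. Here $\omega=\rho\exp(\mathrm i\varphi)$, and $\varphi\in(\pi/6,\pi/4)$ solves $\cos2\varphi=\rho\cos\varphi$. This equation is the orthogonality in (i), and

$$\|P_{k-1}e_k\|/\|e_k\|=\sin\varphi/|\omega-1|\ge1/2.$$

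On the plane, $Q_k^T$ has rank one and singular value $\cos^{m-1}\varphi\ge2^{-m/2}$. On the orthogonal complement it is the identity. This proves (ii). Furthermore $e_{k+1}$ is a real multiple of $Q_k^TQ_ke_k$, with the same multiplier for all $k$. So for $k\ge m$ we may take $E_k$ to be one fixed multiple of $I$.

Now let $n\ge8$, and let $\Pi$ be the cyclic shift of the coordinates. Put

$$e_k=\rho^k\Pi^kp,\qquad p=b_1+b_2+\frac\rho{1-\rho}\,b_3.$$

Then $p^T\Pi^2p=\rho\,p^T\Pi p$, which is the orthogonality in (i). As $\rho\to0$, the angle between the lines of $e_k$ and $s_{k-1}$ tends to $\pi/3$, which gives the rest of (i).

The numbers $\gamma_l=u_k^Tu_{k+l}$ do not depend on $k$. They vanish unless $l$ is within $3$ of a multiple of $n$. As $\rho\to0$ we have $\gamma_1\to1/2$ and $\gamma_2,\gamma_3\to0$, uniformly in $n$. With $\theta=\exp(-8/n)$ and $\rho$ small, it follows that

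$$\gamma_1-\sum_{l\ge2}|\gamma_l|\theta^{l-1}\ge\gamma_1-|\gamma_2|-|\gamma_3|-7\sum_{j\ge1}\theta^{jn-4}\ge\frac14. \tag{5.4}$$

Let $U$ hold the $m$ normalized stored steps, and let $R$ be the upper triangle of $U^TU$. By (2.3), the vector $v=z+Uw$ satisfies $Q_k^Tv=z$ provided that

$$(R-I)w=-U^Tz.$$

The last of these equations holds because $z^Ts_{k-1}=0$. With $w_1=0$, the others form a triangular Toeplitz system with diagonals $\gamma_1,\gamma_2,\dots$. By (5.4) and a Neumann series, the diagonals $h_0,h_1,\dots$ of its inverse satisfy $\sum|h_l|\theta^l\le4$. The inverse therefore has norm at most $4\exp(8m/n)$. Each row of $U^TU$ has at most $7\lceil m/n\rceil$ nonzero entries, so $\|U\|^2\le7\exp(m/n)$. Hence $\|v\|\le B\|z\|$, which proves (ii). □

The planar example can be embedded in any dimension. So for no fixed $m$, however large, is the method always superlinearly convergent, even with eventually constant basic matrices.

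## 6. Relation to Other Convergence Results.

We first return to the choice between (1.3) and (1.4). Let $\sigma_1\le1/3$, $n>m$ and $0<\tau\le\sigma_N/\sigma_1$. For fixed $\sigma_1$, $p>0$ and $\theta\in(0,1)$, Sections 3 and 4 give the following orders for the worst-case factor as $m$ grows.

| $\sigma_i/\sigma_1$ | sequential (1.3) | multiple secant (1.4) |
|---|---|---|
| $i^{-p}$ | $(\log m)^{-1/2}$ | $m^{-p}$ |
| $\theta^{\,i-1}$ | $m^{-1/4}$ | $\theta^{m/2}$ |

The lower bounds in the sequential column use basic matrices that change at every iteration, and we do not know whether they hold for eventually constant ones. Such matrices do suffice when $\sigma_1=\cdots=\sigma_r$ and $\sigma_{r+1}=0$, with $2\le r\le m$. The worst-case factor of (1.3) is then of order $\sigma_1\sqrt{r/m}$, while that of (1.4) is at most $3\sigma_1\tau^{1-r/N}$ for any $\tau\in(0,1]$. As far as the worst-case asymptotic rate is concerned, the regularized multiple secant formula is the better one. The neighborhood in which our estimates apply does, however, shrink with $\tau$.

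Singular values have long been used to describe methods that discard nothing. Griewank (1987) related the rate of Broyden's method in Hilbert space to those of the initial error. Moret (1997) bounded the residuals of GMRES by products of singular values, and his result is the closest predecessor of Theorems 3.1 and 3.2. It relies on the Krylov structure of a full or restarted method on a linear problem. A moving window does not have this structure, and Lemma 2.2 takes its place. The telescoping sum behind (2.4) is that of Broyden, Dennis and Moré (1973). The use of a determinant in (2.5) is in the tradition of Byrd and Nocedal (1989).

For Anderson acceleration with a moving window, Toth and Kelley (2015) proved that the factor is no worse than the contraction constant of the underlying map, assuming bounded coefficients. Evans, Pollock, Rebholz and Xiao (2020) expressed the improvement through a gain that is observed during the run. De Sterck and He (2022) studied how the factor depends on the starting point. Garner, Lerman and Zhang (2023) obtained a smaller factor for symmetric Jacobians. We know of no earlier a priori bound for a moving window that tends to zero with $m$, independently of the dimension, whenever the singular values tend to zero.

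For minimization, Rodomanov and Nesterov (2021) asked whether their estimates for BFGS could be carried over to limited memory. Faster than linear convergence has been obtained by changing the method: by aggregating pairs (Berahas, Curtis and Zhou (2022)), by greedy updates (Gao, Mokhtari and Koppel (2023)), or, for Hessians that differ from a multiple of the identity by low rank, by subspace minimization (Kuruzov, Dorofeev and Gasnikov (2026)). Theorem 5.1 concerns the unmodified method. Unlike the results of Sections 3 and 4, it requires $m$ to exceed a multiple of $n$, and we claim no improvement with memory for BFGS when $m<n$.

## REFERENCES

D.G. Anderson, "Iterative procedures for nonlinear integral equations," *Journal of the ACM* 12 (1965) 547–560.

A.S. Berahas, F.E. Curtis and B. Zhou, "Limited-memory BFGS with displacement aggregation," *Mathematical Programming* 194 (2022) 121–157.

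C.G. Broyden, J.E. Dennis Jr. and J.J. Moré, "On the local and superlinear convergence of quasi-Newton methods," *Journal of the Institute of Mathematics and its Applications* 12 (1973) 223–245.

R.H. Byrd and J. Nocedal, "A tool for the analysis of quasi-Newton methods with application to unconstrained minimization," *SIAM Journal on Numerical Analysis* 26 (1989) 727–739.

R.H. Byrd, J. Nocedal and R.B. Schnabel, "Representations of quasi-Newton matrices and their use in limited memory methods," *Mathematical Programming* 63 (1994) 129–156.

H. De Sterck and Y. He, "Linear asymptotic convergence of Anderson acceleration: fixed-point analysis," *SIAM Journal on Matrix Analysis and Applications* 43 (2022) 1755–1783.

C. Evans, S. Pollock, L.G. Rebholz and M. Xiao, "A proof that Anderson acceleration improves the convergence rate in linearly converging fixed-point methods (but not in those converging quadratically)," *SIAM Journal on Numerical Analysis* 58 (2020) 788–810.

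H. Fang and Y. Saad, "Two classes of multisecant methods for nonlinear acceleration," *Numerical Linear Algebra with Applications* 16 (2009) 197–221.

Z. Gao, A. Mokhtari and A. Koppel, "Limited-memory greedy quasi-Newton method with non-asymptotic superlinear convergence rate," arXiv:2306.15444 (2023).

C. Garner, G. Lerman and T. Zhang, "Improved convergence rates of windowed Anderson acceleration for symmetric fixed-point iterations," arXiv preprint (2023).

A. Griewank, "The local convergence of Broyden-like methods on Lipschitzian problems in Hilbert spaces," *SIAM Journal on Numerical Analysis* 24 (1987) 684–705.

D.D. Johnson, "Modified Broyden's method for accelerating convergence in self-consistent calculations," *Physical Review B* 38 (1988) 12807–12813.

I. Kuruzov, I. Dorofeev and A. Gasnikov, "Forgetting matters: when subspace optimization accelerates without the strong convexity parameter," arXiv:2611.00727 (2026).

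D.C. Liu and J. Nocedal, "On the limited memory BFGS method for large scale optimization," *Mathematical Programming* 45 (1989) 503–528.

I. Moret, "A note on the superlinear convergence of GMRES," *SIAM Journal on Numerical Analysis* 34 (1997) 513–516.

A. Rodomanov and Yu. Nesterov, "New results on superlinear convergence of classical quasi-Newton methods," *Journal of Optimization Theory and Applications* 188 (2021) 744–769.

A. Toth and C.T. Kelley, "Convergence analysis for Anderson acceleration," *SIAM Journal on Numerical Analysis* 53 (2015) 805–819.
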